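# Polynomial-time estimation and selection in linear mixed effect models with arbitrary designs

Claude

*Autonomous unpublished manuscript*

*AMS subject classifications:* 62J05, 62J10, 62F25

*Keywords:* Variance components; Model selection; Restricted likelihood; Distribution-free estimation; Ellipsoid method

**Abstract**

We study linear mixed effect models with no condition on the random effect design, assuming that the standardized random effects and errors are independent with bounded fourth moments. We give an iterative procedure that, with any prescribed probability, estimates the covariance structure with an error bounded by a polynomial in the number of covariance parameters. The error is measured in a truncated information loss, and the bound does not involve the sample size, the design or the true parameter. The running time is polynomial, and logarithmic in a prior bound on the signal-to-noise ratio. In fixed dimension, the resulting selection rule can be tuned to be consistent whenever the distance from the truth to the models that omit a true effect diverges. For bounded clusters, with distributions allowed to vary between clusters, this condition is also necessary. We further show that a sufficiently large log-determinant penalty makes every stationary point of the restricted likelihood accurate. Without a penalty, both local and global maximizers can fail for normal data with two random effects.

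## 1. Introduction

Least squares comes with a guarantee that holds for every design. With $p$ linearly independent regressors its expected prediction error is $p\sigma^2$, and it is computed by solving one linear system. The covariance parameters of a mixed effect model are harder, because the right weighting of the data depends on the parameters being estimated. The likelihood is not concave and can have several modes [11]. Its maximum often lies on the boundary, especially when unnecessary random effects are included, as they must be in model selection.

Peng and Lu [18] asked for a procedure that avoids this optimization, needs no normality, and selects both fixed and random effects. Their method fits least squares within each cluster, then corrects and penalizes the second moments of the fitted coefficients. It needs clusters larger than the number of random effects, and uniformly well-conditioned cluster designs. They report that it deteriorates near this limit and that it gives up some efficiency.

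Later work retains conditions on the design. Penalized likelihood selection [5,10] is justified asymptotically under regularity assumptions. Moment equations [2,6] avoid within-cluster fitting, but the finite-sample selection theorem of Chen, Wang and Yu [6] assumes irrepresentability, an eigenvalue bound and sub-Weibull tails. For general nonnormal variance component models, Jiang [13,14] proved consistency of restricted maximum likelihood (REML) roots and sieve maximizers. He also showed that unrestricted maximization can be inconsistent. Zwiernik, Uhler and Richards [23] justified hill climbing for normal linear covariance models when the number of independent replicates is a large multiple of their dimension. Ekvall and Bottai [9] obtained finite-sample approximations for the score at the true parameter under normality, including crossed designs.

This paper shows that conditions on the design can be removed. Under independence and bounded fourth moments, we construct a polynomial-time estimator whose error is bounded in terms of the number of covariance parameters, the moment bound and the confidence level alone. Clusters may have size one, factors may be nested or crossed, and the random effect covariance matrices may be singular. To our knowledge, this is the first guarantee of this kind for a polynomial-time estimator. It leads to a sufficient condition for consistent selection, which is also necessary for bounded clusters whose distributions may differ. In fixed dimension, when leverages vanish, one further scoring step recovers oracle efficiency.

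The main tool is a uniform inequality for the REML score. It says that, up to a fixed allowance, the score points toward the truth from every trial value that does not grossly underestimate a variance. Such values can be produced without knowing the truth: the center of an ellipsoid that contains the truth, and is well placed in the positive semidefinite cone, is one. We therefore use the score as a cutting plane in the shallow-cut ellipsoid method [12], without maximizing any likelihood.

Section 2 presents the estimator and Section 3 treats selection. Section 4 gives an example in which the likelihood fails, and Section 5 discusses what remains open. Proofs are in Appendix A.

## 2. A distribution-free procedure for arbitrary designs

Consider the model

$$Y=X\beta+\sum_{i=1}^m Z_ib_i+\epsilon. \tag{2.1}$$

Here $Y\in\mathbb R^n$, the matrix $X$ has full column rank $p<n$, and the $Z_i$ are arbitrary known matrices with $n$ rows. Each $b_i$ belongs to one of $s\ge1$ grouping factors, say $k(i)$, and has covariance matrix $D_{k(i)}$ of order $q_{k(i)}$. The errors have variance $\sigma^2$. The clustered model of Laird and Ware [15] is the case $s=1$, with $Z_i$ supported on the rows of cluster $i$.

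Put $\theta=\operatorname{diag}(\sigma^2,D_1,\dots,D_s)$. This is a matrix of order $r=1+\sum_kq_k$. We identify the symmetric matrices of this block shape with $\mathbb R^d$, where $d=1+\sum_kq_k(q_k+1)/2\ge2$, using the trace inner product. The symbol $|\cdot|$ denotes the Euclidean or Frobenius norm, and $\|\cdot\|$ the operator norm.

Let the columns of $J$ be an orthonormal basis of the orthogonal complement of the columns of $X$. Define

$$V(\theta)=\sigma^2I+\sum_iZ_iD_{k(i)}Z_i^T,\qquad A(\theta)=J^TV(\theta)J,\qquad y=J^TY.$$

The maps $V$ and $A$ are linear and preserve the semidefinite order. The REML criterion is

$$F(\theta)=\log\det A(\theta)+y^TA(\theta)^{-1}y .$$

True values carry the subscript $0$, and $V_0=V(\theta_0)$, $A_0=A(\theta_0)$.

### 2.1. The iterative procedure

The inputs are a constant $K\ge1$ and a number $R\ge|\theta_0|$. The procedure updates an ellipsoid $\{\theta:(\theta-\mu)^T\Gamma^{-1}(\theta-\mu)\le1\}$ in $\mathbb R^d$, starting from $\mu=0$ and $\Gamma=4R^2I$. Write $|g|_\Gamma=(g^T\Gamma g)^{1/2}$.

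**Step 1.** Let $e_1,\dots,e_d$ be the columns of a Cholesky factor of $\Gamma$, regarded as block matrices. Suppose that one of the matrices $2d\mu\pm e_j$ is not positive definite. Then choose a unit vector $u$, supported on one block, at which its quadratic form is nonpositive. Set $g=uu^T$ and go to Step 3.

**Step 2.** Otherwise $\mu\succ0$. Set $g=-\nabla F(\mu)$. If $|g|_\Gamma\le4dK$, stop and return $\hat\theta=\mu$.

**Step 3.** With $v=\Gamma g/|g|_\Gamma$, update

$$\mu\leftarrow\mu+\frac{v}{2(d+1)},\qquad \Gamma\leftarrow\frac{4d^2-1}{4d^2-4}\left\{\Gamma-\frac{2d}{(d+1)(2d-1)}vv^T\right\},$$

and return to Step 1.

Finally, $\hat\beta$ is the generalized least squares estimator with covariance $V(\hat\theta)$. Each iteration uses polynomially many arithmetic operations and square roots. We count operations in real arithmetic.

### 2.2. Finite-sample properties

*Notation.* For positive semidefinite matrices with a positive definite sum, let

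$$\ell(A,A')=\operatorname{tr}\big[\{(A+A')^{-1}(A-A')\}^2\big],\qquad \ell(\theta)=\ell(A(\theta),A_0).$$

The REML information is, up to a factor two, the quadratic form

$$\mathcal I_\theta(e)=\operatorname{tr}\big[\{A(\theta)^{-1}A(e)\}^2\big].$$

For $\theta\succ0$, let $u_j$ be the eigenvalues of $A(\theta)^{-1}A_0$, and put $\Lambda(\theta)=\sum_j(u_j-1)^2/(u_j+32)$. Then

$$\ell(\theta)=\sum_j\Big(\frac{u_j-1}{u_j+1}\Big)^2\le32\Lambda(\theta),\qquad \mathcal I_\theta(\theta-\theta_0)=\sum_j(u_j-1)^2\le(\max_ju_j+32)\Lambda(\theta). \tag{2.2}$$

The letters $C$ and $c$ denote positive absolute constants, which may change from line to line.

*Regularity condition.*

**(A)** We have $\sigma_0^2>0$, $b_i=D_{0,k(i)}^{1/2}\tilde b_i$ and $\epsilon=\sigma_0\tilde\epsilon$. The vector $\xi$ obtained by stacking the $\tilde b_i$ and $\tilde\epsilon$ splits into independent blocks $\xi_j$. Each block has mean zero, identity covariance and $E|\xi_j|^4\le\kappa$, where $\kappa\ge3$.

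**Comment.** The usual blocks are the individual $\tilde b_i$ and the coordinates of $\tilde\epsilon$. They need not be identically distributed or have densities. Normal data satisfy (A) with $\kappa=3$.

The loss $\ell$ is a sum over all contrasts and is not divided by $n$, so a bounded loss corresponds to the parametric rate. When the $u_j$ are bounded away from zero and infinity, $\ell$ is comparable to the Gaussian Kullback–Leibler divergence. Each term is truncated at one, because a design may contain variances that are observed only once.

Fix $\alpha\in(0,1/2]$. With sufficiently large absolute constants, put

$$B=C\kappa^2d^6\alpha^{-1}\log(\kappa d),\qquad K_0=CB.$$

For normal data, all results also hold with $B=Cd\log(d/\alpha)$ and $K_0=Cd^{5/2}\log(d/\alpha)$.

**Proposition 2.1.** *Under (A), with probability at least $1-\alpha$, the following hold for all $\theta\succ0$.*

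*(a) If $\rho\ge1$ and $\theta_0\preceq\rho\theta$, then*
$$\langle\nabla F(\theta),\theta-\theta_0\rangle\ge\tfrac12\Lambda(\theta)-33B-C\rho\kappa d\log(dn/\alpha).$$

*(b) If $\theta_0\preceq3d^{3/2}\theta$, then*
$$\langle\nabla F(\theta),\theta-\theta_0\rangle\ge\tfrac14\Lambda(\theta)-K_0 .$$

Part (b) does not involve $n$. It yields our main result.

**Theorem 2.1.** *Assume (A) and $K\ge K_0$. Put*
$$\lambda_1=Cd^{5/2}K,\qquad\lambda_2=Cd^{5/2}(p+dK)/\alpha.$$
*For every design and every $(\beta_0,\theta_0)$, with probability at least $1-\alpha$, the following hold simultaneously for all $R\ge|\theta_0|$.*

*(a) The procedure stops within*
$$Cd^2\log\Big\{\frac{dn}{\alpha}\Big(2+\frac{R\|V(I)\|}{\sigma_0^2}\Big)\Big\}$$
*iterations.*

*(b) $\ell(\hat\theta)\le CdK$ and $\theta_0\preceq3d^{3/2}\hat\theta$.*

*(c) $\mathcal I_{\hat\theta}(\hat\theta-\theta_0)\le\lambda_1$ and $(\hat\beta-\beta_0)^TX^TV(\hat\theta)^{-1}X(\hat\beta-\beta_0)\le\lambda_2$.*

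**Comment.** The bound $R$ enters only the running time, so it may be very crude. The statements about $\theta$ do not involve $p$. Part (c) gives conservative Wald regions that are valid in finite samples, on the boundary, and even when $\theta$ is not identifiable.

Proposition 2.1(a) also bears on likelihood methods. Chung et al. [7] proposed a log-determinant penalty to keep estimates away from the boundary. With a larger multiplier, it removes all inaccurate stationary points.

**Theorem 2.2.** *Assume (A) and $\lambda\ge C\kappa d\log(dn/\alpha)$. With probability at least $1-\alpha$, the following holds for every convex set $\Theta$ containing $\theta_0$. Every $\theta\succ0$ that is a first-order stationary point for minimizing $F(\theta)-\lambda\log\det\theta$ over $\Theta$ satisfies*
$$\ell(\theta)\le C(B+r\lambda).$$
*For normal data the bound is $Cr\lambda$.*

**Comment.** Such a point exists if $\Theta$ is a compact convex set of positive semidefinite matrices that contains a positive definite one and keeps $\sigma^2$ away from zero. The idea of bounding the error of all stationary points follows Loh and Wainwright [16]. Their restricted strong convexity assumption has no counterpart here.

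## 3. Selecting fixed and random effects

Fixed effect $j$ is absent if $\beta_j=0$. Random effect $k$, for $2\le k\le r$, is absent if $\theta_{kk}=0$, in which case the whole $k$th row of $\theta$ vanishes.

### 3.1. The selection rule

We keep random effect $k$ if

$$\min\{\mathcal I_{\hat\theta}(\theta-\hat\theta):\theta\succeq0,\ \theta_{kk}=0,\ |\theta|\le R\}>\lambda_1.$$

We keep fixed effect $j$ if

$$\hat\beta_j^2\big/\big[\{X^TV(\hat\theta)^{-1}X\}^{-1}\big]_{jj}>\lambda_2 .$$

The first statistic is the minimum of a convex quadratic over a compact convex set in $\mathbb R^d$. It can be approximated in polynomial time [12]. An additive error of $\lambda_1$ changes only the constants below, provided the threshold is doubled. No search over subsets is needed.

### 3.2. A necessary and sufficient condition, and the oracle property

Define

$$\mathcal D(\beta,\theta)=\ell(V(\theta),V_0)+(\beta-\beta_0)^TX^T\{V(\theta)+V_0\}^{-1}X(\beta-\beta_0).$$

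The *separation* $S$ is the infimum of $\mathcal D$ over all $\beta$ and $\theta\succeq0$ at which at least one true effect is absent.

**Theorem 3.1.** *Under the assumptions of Theorem 2.1 and on its event, for every $R\ge|\theta_0|$:*

*(a) no absent effect is kept;*

*(b) random effect $k$ is kept if $\ell(\theta)>12\lambda_1$ for all $\theta\succeq0$ with $\theta_{kk}=0$;*

*(c) the true model is selected if $S>C\lambda_2$.*

**Theorem 3.2.** *Consider the clustered model with $q$ random effects and cluster sizes at most $\bar n$. Suppose $S<\bar S<\infty$. Then there are a parameter $(\beta,\theta)$ at which one true effect is absent, and laws $\Pr_0$ at $(\beta_0,\theta_0)$ and $\Pr_1$ at $(\beta,\theta)$, both satisfying (A) with $\kappa=3$, such that every selection rule has*
$$\Pr\nolimits_0(\text{that effect is deleted})+\Pr\nolimits_1(\text{that effect is kept})\ge c(\bar S,\bar n,q)>0 .$$

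**Corollary 3.1.** *Fix $p,q,\bar n,\kappa$, and consider any sequence of such clustered designs and parameter values, with separations $S_n$. The following are equivalent.*

*(i) $S_n\to\infty$.*

*(ii) There are selection rules with two properties. Their probability of keeping an absent effect tends to zero uniformly over all parameters and all laws satisfying (A). At the given parameter values, they select the true model with probability tending to one uniformly over these laws.*

*For fixed $p,d,\kappa$, (i) implies (ii) for arbitrary designs (2.1).*

**Comment.** In the clustered model, $\mathcal D$ is a sum over clusters. No individual cluster has to identify anything, and the sum may diverge arbitrarily slowly. The laws used in Theorem 3.2 are not identically distributed across clusters.

To recover efficiency, rerun the procedure of Section 2.1 in the selected model. Call its output $(\tilde\beta,\bar\theta)$, and take one scoring step [3]:

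$$\tilde\theta=\bar\theta-\mathcal I_{\bar\theta}^{-1}\nabla F(\bar\theta).$$

Here $\mathcal I_\theta$ also denotes the matrix of the quadratic form. If no random effect is selected, we use ordinary least squares and its residual variance instead.

Let $\beta^*$ be the generalized least squares estimator and $\theta^*$ the MINQUE [19], both computed in the true submodel with the true covariance. Thus $\theta^*=\theta_0-\mathcal I_{\theta_0}^{-1}\nabla F(\theta_0)$. Assume that $\mathcal I_{\theta_0}$ is nonsingular in that submodel, and define there the leverage

$$h=\max_{e\ne0}\|V_0^{-1/2}V(e)V_0^{-1/2}\|\big/\mathcal I_{\theta_0}(e)^{1/2}.$$

**Theorem 3.3.** *Assume (A), with $p,d,\kappa$ fixed. Suppose $\alpha_n\to0$, $\alpha_n^2S_n\to\infty$ and $h_n/\alpha_n\to0$. Take $K=K_0$ and $R\ge|\theta_0|$. Then the true model is selected with probability tending to one, and*
$$\mathcal I_{\theta_0}(\tilde\theta-\theta^*)=o_p(1),\qquad|V_0^{-1/2}X(\tilde\beta-\beta^*)|=o_p(1).$$

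Suitable $\alpha_n$ exist whenever $S_n\to\infty$ and $h_n\to0$.

## 4. An example in which the likelihood fails

Take $p=0$, two random effects and normal data, with $D_0=I_2$ and $\sigma_0^2=1$. There are $m$ clusters of size three with design $(I_2,0)^T$, and one cluster of size two with design $\sqrt M I_2$.

**Proposition 4.1.** *Let $m\to\infty$. Each of the following holds with probability tending to one.*

*(a) If $M=m^4$, then $F$ has a local minimizer over the parameter space with $\ell(\theta)\ge cm$.*

*(b) If $(\log M)/m\to\infty$, then every global minimizer has $\ell(\theta)\ge cm$.*

Thus one cluster can mislead the likelihood although all the others are ideal. In both cases, Theorem 2.1 gives $\ell(\hat\theta)\le C(\alpha)$ with probability at least $1-\alpha$.

## 5. Discussion

Under fourth moments and independence, neither small clusters, ill-conditioned designs nor singular covariance matrices prevent accurate polynomial-time fitting. For bounded clusters in fixed dimension, the separation decides exactly when distribution-free selection is possible.

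The results have three limitations.

1. The power of $d$ is probably not optimal. Some dependence is unavoidable: if each of $d-1$ observations has its own variance component, Assouad's lemma gives an expected loss of at least $cd$. For normal data we obtain $d^{7/2}\log d$ in Theorem 2.1 and $rd\log(dn)$ in Theorem 2.2, at a fixed confidence level. Whether order $d$ is attainable in polynomial time is open.
2. The thresholds require a bound on $\kappa$, and our constants are far too conservative for routine use.
3. Necessity is proved only for bounded clusters.

## Appendix A. Proofs

Replacing $\alpha$ by a fixed fraction of itself changes only the constants, so we intersect finitely many events without comment.

Let $z=A_0^{-1/2}y$. By (A), $z=U\xi$ with $UU^T=I$. The maps $M\mapsto MU$ and $M\mapsto U^TMU$ preserve both matrix norms. For $\theta\succeq0$ and $t\ge1$, put

$$W=A_0^{-1/2}A(\theta)A_0^{-1/2},\qquad\Delta=W-I,\qquad H_t=(I-W)(I+tW)^{-1}.$$

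Then $W$ is linear in $\theta$, $\|H_t\|\le1$, $H_t^2\preceq H_1^2$ and $|H_1|^2=\ell(\theta)$. Write $\chi(M)=z^TMz-\operatorname{tr}M$.

We use three facts about a vector $\zeta$ with independent centered blocks $\zeta_j$ and a symmetric matrix $M$.

**(F1)** If $\operatorname{Cov}\zeta\preceq I$ and $E|\zeta_j|^4\le\kappa'$, where $\kappa'\ge2$, then $\operatorname{Var}(\zeta^TM\zeta)\le\kappa'|M|^2$. This follows by expanding the form into uncorrelated diagonal and off-diagonal terms. Summing over an orthonormal basis gives $E\sup_{|M|\le1}\chi(M)^2\le\kappa d$ over any linear space of symmetric matrices of dimension at most $d$.

**(F2)** If $|\zeta_j|\le\tau$ for all $j$, every convex 1-Lipschitz function $f$ satisfies $\Pr\{|f(\zeta)-Ef(\zeta)|\ge x\}\le2e^{-cx^2/\tau^2}$ [17,21].

**(F3)** By [1], under the same condition,
$$\Pr\{|\zeta^TM\zeta-E\zeta^TM\zeta|\ge x\}\le2\exp\Big[-c\min\Big\{\frac{x^2}{\tau^4|M|^2},\frac{x}{\tau^2\|M\|}\Big\}\Big].$$
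This also holds for a standard normal vector, with $\tau=1$.

The first lemma is a block version of a small-ball inequality of Rudelson and Vershynin [20].

**Lemma A.1.** *If $M$ is nonrandom, $\|M\|\le1$ and $x\ge1$, then*
$$\Pr\{|Mz|<|M|/2-C\sqrt{\kappa x}\}\le e^{-x}.$$

*Proof.* Let $\zeta=\xi-\xi'$, where $\xi'$ is an independent copy of $\xi$. Let $M_j$ be the column blocks of $MU$. Put $\tau^2=16\kappa$ and
$$\Sigma=\sum_j|M_j\zeta_j|^2\mathbf 1\{|\zeta_j|\le\tau\}.$$
Since $E|\zeta_j|^4\le16\kappa$, we have $E\Sigma\ge2|M|^2-\sum_j\|M_j\|^2\ge|M|^2$. The summands are independent and lie in $[0,\tau^2]$. Chernoff's bound therefore gives $\sqrt\Sigma\ge|M|-\tau\sqrt{2x}$ with probability at least $1-e^{-x}$.

Multiplying the $\zeta_j$ by independent random signs changes neither the law of $\zeta$ nor the value of $\Sigma$. Condition on $\zeta$ and on the signs of the blocks with $|\zeta_j|>\tau$. The norm of the signed sum $\sum_j\pm M_j\zeta_j$ is then a convex $\tau$-Lipschitz function of the remaining signs, with second moment at least $\Sigma$. By (F2), it is at least $\sqrt\Sigma-C\tau\sqrt x$ with probability at least $1-2e^{-x}$.

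Hence $\Pr\{|MU\zeta|<|M|-C\tau\sqrt x\}\le3e^{-x}$. Now use $\Pr(|Mz|<a)^2\le\Pr(|MU\zeta|<2a)$ and rescale $x$. □

The next lemma uses Dudley's method of separating a packing by random tests [8].

**Lemma A.2.** *Let $\mathcal L$ be a linear space of symmetric $k\times k$ matrices of dimension at most $d$, and let $0<\varepsilon<1$. The set $\{(I+W)^{-1}:W\in\mathcal L,\ W\succeq0\}$ can be partitioned into at most $(dk/\varepsilon)^{Cd}$ sets of operator norm diameter at most $\varepsilon$.*

*Proof.* Let $G_1,\dots,G_\nu$, with $\nu\ge2$, be $\varepsilon$-separated elements of the set. Draw $v$ uniformly from the unit sphere and $a$ uniformly from $[0,1]$. The test $\mathbf 1\{v^TGv>a\}$ distinguishes $G_i$ from $G_j$ with probability
$$E|v^T(G_i-G_j)v|\ge E\{v^T(G_i-G_j)v\}^2\ge\frac{2|G_i-G_j|^2}{k(k+2)}\ge\frac{2\varepsilon^2}{3k^2}.$$
Thus some family of $T=\lceil3k^2\varepsilon^{-2}\log\nu\rceil$ tests distinguishes all pairs, with no ties.

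Each test is the sign of $v^T\operatorname{adj}(I+W)v-a\det(I+W)$, a polynomial of degree at most $k$ in at most $d$ variables. By Warren's theorem [22], $T$ such polynomials have at most $(CTk)^d$ nonzero sign patterns. So $\nu\le(Ck^3\varepsilon^{-2}\log\nu)^d$. Since $\log\nu\le2d\nu^{1/(2d)}$, we get $\nu\le(dk/\varepsilon)^{Cd}$. A maximal $\varepsilon/2$-separated set gives the partition. □

We next remove the dependence on $n$. For $L\ge1$ and $T\ge|\theta_0|$, let
$$\Theta_L=\{\theta\succeq0:\ell(\theta)\le L,\ |\theta|\le T\}.$$
Our probability bounds will not depend on $T$. The event that an inequality fails somewhere in $\Theta_L$ increases with $T$, so all these bounds extend to $T=\infty$.

**Lemma A.3.** *There are a nonrandom matrix $0\preceq Q\preceq I$ with $\operatorname{tr}Q\le10dL$ and an orthogonal projection $P\preceq2Q$ with the following properties. Put $O=\Delta-P\Delta P$ and $N_t=H_t+O/(1+t)$.*

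*(a) For $\theta\in\Theta_L$ and $t\ge1$,*
$$H_t^2\preceq2Q,\qquad P^\perp\Delta^2P^\perp\preceq2Q,\qquad O^2\preceq16Q,\qquad\pm N_t\preceq Ct^2Q.$$

*(b) For $t\ge1$ and $0<\varepsilon<1$, the set $\Theta_L$ splits into at most $(dL/\varepsilon)^{Cd}$ cells. For any $\theta,\theta'$ in one cell,*
$$(O-O')^2\preceq\varepsilon^2Q,\qquad(H_t-H_t')^2\preceq Ct^4\varepsilon^2Q,\qquad\pm(N_t-N_t')\preceq Ct^2\varepsilon Q.$$

*Proof.* We first construct a volumetric spanner, as in [4]. The matrices $\Delta(\theta)$, $\theta\in\Theta_L$, form a compact set whose span has dimension at most $d$. Choose $\Delta_1,\dots,\Delta_{2d}$ from this set, with repetition allowed, to maximize the determinant of the operator $\mathcal G=\sum_j\Delta_j\otimes\Delta_j$ on the span.

Some $j$ has $\langle\Delta_j,\mathcal G^{-1}\Delta_j\rangle\le1/2$. Exchanging this $\Delta_j$ for any $\Delta$ in the set multiplies the determinant by at least $(1+\langle\Delta,\mathcal G^{-1}\Delta\rangle)/2$. Hence $\langle\Delta,\mathcal G^{-1}\Delta\rangle\le1$, which means that $\Delta=\sum_jx_j\Delta_j$ with $\sum_jx_j^2\le1$. By the Cauchy–Schwarz inequality,
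$$\Delta^2\preceq Q_0:=\sum_j\Delta_j^2.$$

Let $\psi(x)=x/(1+x)$, which is operator monotone. Put $Q=\psi(Q_0)$ and $P=\mathbf 1\{Q_0>1\}$. For $\delta\ge-1$ we have $(1+\delta^2)/2\le(2+\delta)^2\le5(1+\delta^2)$, and therefore
$$\psi(\Delta^2)/5\preceq H_1^2\preceq2\psi(\Delta^2).$$
It follows that $H_t^2\preceq2Q$ and
$$\operatorname{tr}Q=\sum_j\operatorname{tr}\{\Delta_j^2(I+Q_0)^{-1}\}\le\sum_j\operatorname{tr}\psi(\Delta_j^2)\le10dL .$$
Also $P\preceq2Q$ and $P^\perp\Delta^2P^\perp\preceq P^\perp Q_0\preceq2Q$. In particular $\operatorname{rank}P\le20dL$.

Write $|v|_Q=(v^TQv)^{1/2}$. Let $\|M\|_Q$ be the least number $a$ such that $|Mv|\le a|v|_Q$ for all $v$, so that $\|M\|\le\|M\|_Q$. From $O=\Delta P^\perp+P^\perp\Delta P$ we obtain $\|O\|_Q\le\sqrt2+2\le4$.

Now put
$$G=(I+tW)^{-1}=\frac{I+tH_t}{1+t},\qquad\tilde G=\{(1+t)I+tP\Delta P\}^{-1}.$$
Then $G^{-1}=\tilde G^{-1}+tO$. The first formula shows that $\|MG\|_Q\le3\|M\|_Q$ for any $M$. The matrix $\tilde G$ equals $(I+tPWP)^{-1}$ on the range of $P$, and is constant on the complement.

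The matrices $O$ lie in a ball of radius four in a normed space of dimension at most $d$. A volume argument and Lemma A.2 thus give a partition of the stated size, within whose cells $\|O-O'\|_Q\le\varepsilon$ and $\|\tilde G-\tilde G'\|\le\varepsilon$. The resolvent identity gives
$$H_t-H_t'=\frac{1+t}{t}(I-tGO)P(\tilde G-\tilde G')P(I-tO'G')+\frac{(I+tH_t)(O'-O)(I+tH_t')}{1+t}. \tag{A.1}$$

Both $P(I-tOG)$ and $P(I-tO'G')$ have $\|\cdot\|_Q$ at most $Ct$. So the first term of (A.1) has $\|\cdot\|_Q$ at most $Ct^2\varepsilon$, and its quadratic form is at most $Ct^2\varepsilon|v|_Q^2$ in absolute value.

The second term has $\|\cdot\|_Q$ at most $Ct\varepsilon$. After adding $(O-O')/(1+t)$ to it, we are left with
$$\frac{tH_t(O'-O)+t(O'-O)H_t'+t^2H_t(O'-O)H_t'}{1+t},$$
whose quadratic form is at most $Ct\varepsilon|v|_Q^2$ in absolute value. This proves (b). The same calculation with $\theta'=\theta_0$, and with $\varepsilon$ replaced by four, gives the bound on $N_t$ in (a). □

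**Lemma A.4.** *Put $t_*=(96d^{3/2})^{1/2}$. With probability at least $1-\alpha$, for all $\theta\succeq0$:*

*(a) $|\chi(H_{32})|\le\ell(\theta)/2500+B$;*

*(b) $|H_tz|^2\ge|H_t|^2/8-C\kappa d\log(dn/\alpha)$ for all $t\ge1$;*

*(c) $|H_{t_*}z|^2\ge|H_{t_*}|^2/8-C\kappa d\log\{d(1+\ell(\theta))/\alpha\}$.*

*Proof.* (a) Let $\eta=1/5000$ and $L=2^jB$, $j\ge0$. It suffices to show that $\sup_{\Theta_L}|\chi(H_{32})|\le\eta L$, except with probability $2^{-j}\alpha/10$. Drop the subscript $32$ and put $\bar L=10dL$. We have $\chi(H)=\chi(N)-\chi(O)/33$.

Since $|O|\le4\bar L^{1/2}$, (F1) gives $\sup|\chi(O)|\le\eta L/2$, except with probability $C\kappa d^2/L$.

For $N$, let $\gamma=c_1/d$ with $c_1$ small, and let $\tau^2=\kappa/\gamma^2$. Let $\xi_j^b$ be the centered version of $\xi_j\mathbf 1\{|\xi_j|\le\tau\}$. Put $\xi^h=\xi-\xi^b$, $z^b=U\xi^b$ and $z^h=U\xi^h$. The blocks of $\xi^h$ have covariance at most $\gamma^2I$ and fourth moment at most $16\kappa$. By (F1) and Chebyshev's inequality,
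$$|z|_Q^2\le2\bar L,\qquad|z^h|_Q^2\le2\gamma^2\bar L,$$
except with probability $C\kappa d^3/L$.

Since $\pm N\preceq CQ$,
$$|z^TNz-(z^b)^TNz^b|\le C|z^h|_Q(2|z|_Q+|z^h|_Q)\le C\gamma\bar L.$$
By the Cauchy–Schwarz inequality, the same bound holds for the difference of the expectations.

Take the cells of Lemma A.3 with $\varepsilon=\gamma$. Within a cell, $\chi(N)$ varies by at most $C\gamma\bar L$. We fix $c_1$ so that these three errors total at most $\eta L/4$.

At one representative of each cell, apply (F3) to $\xi^b$, using $\|N\|\le C$ and $|N|^2\le C\bar L$. All the centered forms are at most $\eta L/4$ in absolute value, except with probability
$$2\exp\{Cd\log(dL)-cL/(\kappa^2d^5)\}.$$
For $L\ge B$, this is at most $C\kappa^2d^5/L$. The total failure probability is at most $2^{-j}\alpha/10$ by the choice of $B$.

For normal data no truncation is needed. Except with probability $2\alpha/L$, we have $|z|_Q^2\le\bar LL/\alpha$, and $|\chi(M)|\le|M|(3dL/\alpha)^{1/2}$ on the span of the matrices $O$. With $\varepsilon=c\alpha/(dL^2)$, the variation of $\chi(H)$ within a cell is then at most one. Apply (F3) directly to $H$ at the representatives, using $|H|^2\le L$ and $\|H\|\le1$. The union bound is $2\exp\{Cd\log(dL/\alpha)-cL\}$. This is at most $\alpha/L$ once $L\ge Cd\log(d/\alpha)$.

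(b) We have $H_t=(1+1/t)\{I+W(t\theta)\}^{-1}-I/t$. By Lemma A.2 and a grid for $1/t\in[0,1]$, these matrices have an operator norm net of radius $c\sqrt{\alpha/n}$ and size $(dn/\alpha)^{Cd}$. On the event $|z|^2\le10n/\alpha$, passing to the net changes $|H_tz|$ and $|H_t|$ by at most one. Lemma A.1 and a union bound give
$$|H_tz|\ge|H_t|/2-C\{\kappa d\log(dn/\alpha)\}^{1/2}$$
for all $\theta$ and $t$. This implies (b).

(c) For $L=2^j$, $j\ge0$, we have $|z|_Q^2\le20\bar LL/\alpha$, except with probability $2^{-j}\alpha/20$. Use the cells of Lemma A.3 with $t=t_*$ and $\varepsilon=c\alpha/(t_*^2dL^2)$. Both $|H_tz|$ and $|H_t|$ then vary by at most one within a cell. Apply Lemma A.1 at the representatives with $x=Cd\log(dL/\alpha)$, and sum the failure probabilities over $j$. For a given $\theta$, choose $j$ with $\ell(\theta)\le L\le2\{1+\ell(\theta)\}$. □

**Proof of Proposition 2.1.** Work on the event of Lemma A.4. Let $\Omega=W^{-1}$, whose eigenvalues are $u_j\le\rho$. Differentiation gives
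$$\langle\nabla F(\theta),\theta-\theta_0\rangle=|(\Omega-I)z|^2+\chi(\Omega-I). \tag{A.2}$$

Take $t^2=32\rho$. Since $H_t=(\Omega-I)(\Omega+tI)^{-1}$, we have $|(\Omega-I)z|^2\ge t^2|H_tz|^2$. For $u\le\rho$,
$$(1+u/t)^2\le2+2u^2/t^2\le(u+32)/16.$$
Therefore $t^2|H_t|^2/8\ge2\Lambda$. By Lemma A.4(b), the first term of (A.2) is at least $2\Lambda-C\rho\kappa d\log(dn/\alpha)$.

For the second term, use the identity
$$\Omega-I=33H_{32}+(\Omega-I)^2(\Omega+32I)^{-1}.$$
The last matrix is positive semidefinite and has trace $\Lambda$. By Lemma A.4(a) and (2.2),
$$\chi(\Omega-I)\ge33\chi(H_{32})-\Lambda\ge-\tfrac32\Lambda-33B.$$
Adding the two bounds proves (a).

For (b), take $\rho=3d^{3/2}$, so that $t=t_*$, and use Lemma A.4(c) in place of A.4(b). The logarithmic term becomes
$$C\kappa d^{5/2}\log\{d(1+\ell)/\alpha\}\le\ell/128+C\kappa d^{5/2}\log(\kappa d/\alpha).$$
Since $\ell/128\le\Lambda/4$, the result follows from the definition of $K_0$. □

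**Proof of Theorem 2.1.** Step 3 is the standard shallow cut [12]. The new ellipsoid contains all points of the old one that satisfy
$$\langle g,\theta-\mu\rangle\ge-|g|_\Gamma/(2d), \tag{A.3}$$
and the volume is multiplied by at most $e^{-c/d}$.

Work on the event of Proposition 2.1, intersected with $|z|^2\le10n/\alpha$. Put
$$\rho=3d^{3/2},\qquad\omega=\frac{\|V(I)\|}{\sigma_0^2},\qquad\eta=\frac1{2\sqrt d}\min\Big\{R,\frac1{\omega\rho^2(n+|z|^2)}\Big\}.$$
Let $\mathcal B$ consist of $\theta_0$ and the ball of radius $\eta$ around $\theta_0+\eta I$. Its elements are positive semidefinite and lie within $2\sqrt d\,\eta$ of $\theta_0$. Thus $\mathcal B$ lies in the initial ellipsoid. We show by induction that every cut retains it.

In Step 1, we have $u^T\mu u\le|u^Te_ju|/(2d)\le|g|_\Gamma/(2d)$. So every $\theta\succeq0$ satisfies (A.3).

If Step 2 is reached, then $\pm e_j\prec2d\mu$ for all $j$. By the induction hypothesis, $\theta_0=\mu+\sum_jx_je_j$ with $|x|\le1$. Hence
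$$\theta_0\preceq(1+2d^{3/2})\mu\preceq\rho\mu,$$
and Proposition 2.1(b) gives $\langle g,\theta_0-\mu\rangle\ge\Lambda(\mu)/4-K$.

For $|e|\le1$ we have $\pm A(e)\preceq\omega A_0$. It follows that
$$|g|\le\omega(\operatorname{tr}\Omega+|\Omega z|^2)\le\omega\rho^2(n+|z|^2).$$
Therefore $\langle g,\theta-\mu\rangle\ge-K-1\ge-2K$ on $\mathcal B$. If the procedure does not stop, then $|g|_\Gamma>4dK$ and (A.3) holds on $\mathcal B$. This completes the induction.

Comparing volumes bounds the number of cuts by $Cd^2\log(2R/\eta)$, which proves (a). At termination,
$$\Lambda(\hat\theta)/4-K\le\langle g,\theta_0-\hat\theta\rangle\le|g|_\Gamma\le4dK.$$
By (2.2), this proves (b) and the first inequality in (c).

It remains to treat $\hat\beta$. The generalized eigenvalues of $(A(\theta),A_0)$ interlace those of $(V(\theta),V_0)$ with offset $p$. The function $\{(w-1)/(w+1)\}^2$ is at most one, decreases on $[0,1]$ and increases on $[1,\infty)$. Consequently
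$$\ell(V(\theta),V_0)\le\ell(\theta)+2p. \tag{A.4}$$

Apply Lemma A.3 with $V$ in place of $A$ and with $L=CdK+2p$. For the rest of this proof, $W,\Delta,P,Q$ refer to this version. Put $\bar z=V_0^{-1/2}(Y-X\beta_0)$, and let $\mathcal X$ be the column space of $V_0^{-1/2}X$. For generalized least squares with covariance $V(\theta)$, the square root of the quadratic form in (c) is
$$\sup\{v^T\bar z:Wv\in\mathcal X,\ v^TWv\le1\}.$$
If $\theta_0\preceq\rho\theta$, every such $v$ has $|v|^2\le\rho$. Moreover,
$$v^T\bar z=v^TP\bar z+(P^\perp Wv)^T\bar z-v^T\Delta P^\perp\bar z,\qquad|P^\perp Wv|\le3|v|.$$

Let $\Pi$ be the nonrandom orthogonal projection onto $P^\perp\mathcal X$. Uniformly over $\theta\in\Theta_L$ with $\theta_0\preceq\rho\theta$, the supremum is at most $3\sqrt\rho\,(|\bar z|_Q+|\Pi\bar z|)$. Since $E(|\bar z|_Q^2+|\Pi\bar z|^2)\le10dL+p$, Markov's inequality gives the bound $\lambda_2$. None of the events used depends on $R$. □

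**Proof of Theorem 2.2.** Put $\rho=\max\{1,\operatorname{tr}(\theta^{-1}\theta_0)\}$, so that $\theta_0\preceq\rho\theta$. Stationarity in the direction $\theta_0-\theta$ gives
$$\langle\nabla F(\theta),\theta-\theta_0\rangle\le\lambda\{r-\operatorname{tr}(\theta^{-1}\theta_0)\}\le\lambda(r+1-\rho).$$
By Proposition 2.1(a), the left side is at least $\Lambda/2-33B-\lambda\rho$. Thus $\Lambda/2\le33B+\lambda(r+1)$, and (2.2) finishes the proof. For normal data, $B\le C\lambda$. □

**Proof of Theorem 3.1.** If a random effect is absent, then $\theta_0$ is feasible in its minimization problem. The statistic for fixed effect $j$ is the minimum of $|V(\hat\theta)^{-1/2}X(\beta-\hat\beta)|^2$ subject to $\beta_j=0$. So (a) follows from Theorem 2.1(c).

Suppose random effect $k$ is deleted, and let $\theta$ attain the minimum. After standardization by $A(\hat\theta)$, the matrices $A(\theta)$ and $A_0$ become $I+E_1$ and $I+E_0$, with $|E_1|^2,|E_0|^2\le\lambda_1$. Their sum $M$ has at most $4\lambda_1$ eigenvalues below one.

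The matrix $M^{-1/2}(E_1-E_0)M^{-1/2}$ has operator norm at most one and squared Frobenius norm $\ell(\theta)$. In an eigenbasis of $M$, the rows and columns belonging to eigenvalues below one contribute at most $8\lambda_1$. The remaining entries contribute at most $|E_1-E_0|^2\le4\lambda_1$. Hence $\ell(\theta)\le12\lambda_1$, which proves (b). By (A.4), we also have $\mathcal D(\beta_0,\theta)\le12\lambda_1+2p$.

If fixed effect $j$ is deleted, some $\beta$ with $\beta_j=0$ satisfies $|V(\hat\theta)^{-1/2}X(\beta-\beta_0)|^2\le4\lambda_2$. Then $\mathcal D(\beta,\hat\theta)\le CdK+2p+4\lambda_2$. So deleting any true effect implies $S\le C\lambda_2$, which proves (c). □

**Proof of Theorem 3.2.** Choose $(\beta,\theta)$ with one true effect absent and $\mathcal D<\bar S$. By continuity we may assume $\sigma^2>0$. Write $\mathcal D=\sum_i\mathcal D_i$ as a sum over clusters. In this proof, $X_i$, $Z_i$, $V_i$ and $V_{0i}$ denote the within-cluster matrices.

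In clusters with $\mathcal D_i\le1/4$, use normal distributions under both parameters. The generalized eigenvalues there lie in $[1/3,3]$, so the total Kullback–Leibler divergence of these clusters is at most $C\bar S$. By the Bretagnolle–Huber inequality, their two joint laws have overlap at least $e^{-C\bar S}/2$. Here the overlap is one minus the total variation distance.

There are at most $4\bar S$ other clusters. For each, put
$$M_0=(Z_iD_0^{1/2},\ \sigma_0I),\qquad M_1=(Z_iD^{1/2},\ \sigma I),\qquad w=(V_i+V_{0i})^{-1}X_i(\beta-\beta_0).$$
Let $a_0=M_0^Tw$ and $a_1=-M_1^Tw$. Then
$$X_i\beta_0+M_0a_0=X_i\beta+M_1a_1,\qquad|a_0|^2+|a_1|^2\le\bar S.$$

Let $\pi=\{2(1+\bar S)^2\}^{-1}$. For $x^2\le\bar S$, consider the law with mass $\pi/2$ at each of $\pm x$, and mass $(1-\pi)/2$ at each of $\pm\{(1-\pi x^2)/(1-\pi)\}^{1/2}$. It has mean zero, variance one and fourth moment at most three.

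Give the standardized coordinates of the cluster independent laws of this form. Let $x$ run through the coordinates of $a_0$ under $\Pr_0$, and through those of $a_1$ under $\Pr_1$. The two laws of the cluster response then share an atom of mass at least $(\pi/2)^{\bar n+q}$.

The overlap of product measures is at least the product of the overlaps. Hence $\Pr_0$ and $\Pr_1$ have overlap at least
$$\tfrac12e^{-C\bar S}(\pi/2)^{4\bar S(\bar n+q)},$$
which bounds the sum of the two error probabilities from below. □

**Proof of Corollary 3.1.** If $S_n$ is bounded along a subsequence, Theorem 3.2 contradicts (ii).

If $S_n\to\infty$, take $\alpha_n=\min(S_n,n)^{-1/3}$ for large $n$, and $K=K_0$. Then $\lambda_2=O(\alpha_n^{-2})=o(S_n)$, and Theorem 3.1 applies uniformly over $|\theta_0|\le R$. To obtain a rule for the unbounded parameter space, keep an effect if the procedure keeps it for all sufficiently large integers $R$. The event in Theorem 2.1 does not depend on $R$, so this rule has the required properties. □

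**Proof of Theorem 3.3.** Selection consistency follows from Theorem 3.1. We may therefore analyze the procedure run in the true submodel. If that submodel has no random effect, the estimators equal the oracle estimators.

Otherwise choose coordinates in which $\mathcal I_{\theta_0}=I$. At $\bar\theta$, write $\Delta=\sum_kx_kE_k$, where the $E_k$ are orthonormal and $\|\Delta\|\le h|x|$. With probability tending to one, $\ell(\bar\theta)=O(K)$. Note that $hK\to0$.

The loss increases along the segment from $\theta_0$ to $\bar\theta$. At a point of this segment with $|x|=1/(2h)$, it would be at least $1/(25h^2)$, which exceeds $O(K)$ for large $n$. Hence $\|\Delta\|\le1/2$ and $|x|^2=O(K)$. It follows that $\|\Delta\|\to0$ and $\mathcal I_{\bar\theta}\to I$.

With $\Omega=W^{-1}$, direct calculation gives
$$\tilde\theta-\theta_0=\mathcal I_{\bar\theta}^{-1}\{\chi(\Omega E_j\Omega)\}_j,\qquad\theta^*-\theta_0=\{\chi(E_j)\}_j.$$
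Furthermore,
$$\Omega E_j\Omega-E_j=-(\Delta E_j+E_j\Delta)+\Delta\Omega\Delta E_j+E_j\Delta\Omega\Delta+\Delta\Omega E_j\Omega\Delta .$$
By (F1), each $\chi(E_kE_j+E_jE_k)$ is $O_p(h)$. So the first term contributes $O_p(h\sqrt K)$. The other terms contribute at most $Ch|x|^2(1+\sum_k|E_kz|^2)=O_p(hK)$. Since $\chi(E_j)=O_p(1)$, the first assertion follows.

Let $\bar E_k,\bar\Delta,\bar\Omega$ be the corresponding matrices with $V$ in place of $A$. Then $\|\bar E_k\|\le h$. Since $E_k$ is a compression of $\bar E_k$ of codimension at most $p$, we have $|\bar E_k|^2\le1+2ph^2$.

Let the columns of $\bar X$ be an orthonormal basis of $\mathcal X$ in the submodel. The standardized errors of $\tilde\beta$ and $\beta^*$ are $(\bar X^T\bar\Omega\bar X)^{-1}\bar X^T\bar\Omega\bar z$ and $\bar X^T\bar z$. We have $\|\bar\Omega-I\|=o_p(1)$ and
$$\bar X^T(\bar\Omega-I)\bar z=-\sum_kx_k\bar X^T\bar E_k\bar z+\bar X^T\bar\Delta\bar\Omega\bar\Delta\bar z=O_p(h\sqrt K)+O_p(hK).$$
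This proves the second assertion. □

**Proof of Proposition 4.1.** Up to an additive constant, $F=F_1+F_2$, where
$$F_1=m\big[\log\det(\sigma^2I+D)+\operatorname{tr}\{(\sigma^2I+D)^{-1}\hat\Sigma\}+\log\sigma^2+\hat s/\sigma^2\big],$$
$$F_2=\log\det(D+\sigma^2I/M)+w^T(D+\sigma^2I/M)^{-1}w.$$
Here $\hat\Sigma\to2I$ and $\hat s\to1$ in probability, and $w\sim N(0,(1+M^{-1})I_2)$.

If $\lambda_{\min}(D)\le1/2$, the ratios $\sigma^2$ and $\{\sigma^2+\lambda_{\min}(D)\}/2$ cannot both be within $0.1$ of one. In that case $\ell(\theta)\ge cm$.

At $(D,\sigma^2)=(ww^T,1)$ we have $F=-\log M+O_p(m)$. On $\{\lambda_{\min}(D)>1/2\}$ we have $F\ge-O_p(m)$. This proves (b).

For (a), note that $F\ge F_1+2\log\sigma^2-8\log m$. Therefore $\sigma^2$, $\sigma^{-2}$ and $\|D\|$ are uniformly $O_p(1)$ on $\{F\le F(ww^T,1)\}$. In particular, $F$ attains its minimum over $\{\lambda_{\min}(D)\le m^{-3}\}$.

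Suppose that $\lambda_{\min}(D)=m^{-3}$ at this minimizer. The quadratic term of $F_2$ is $O_p(m)$, so the component of $w$ along the bottom eigenvector of $D$ is $O_p(m^{-1})$. Replace $D$ by $\lambda_{\max}(D)ww^T/|w|^2$. This changes $D$ by $O_p(m^{-1})$ and hence $F_1$ by $O_p(1)$. It does not increase the quadratic term of $F_2$, and it lowers the log-determinant in $F_2$ by $\log(1+m/\sigma^2)\to\infty$.

This contradicts minimality with probability tending to one. The minimizer therefore has $\lambda_{\min}(D)<m^{-3}$, and so is a local minimizer over the whole parameter space. □
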